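\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Honest Power under Weak Factors:\\ A Power Law and No Dead Zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

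\begin{abstract}
Intervals that are honest against weak factors are thought to carry a dead zone, a band of false values that they cannot be guaranteed to reject more often than the level. This paper determines the honest power frontier of the Gaussian interactive fixed effects regression, up to constants that do not depend on the dimensions of the panel. With at most $R$ factors, the best guaranteed power at $\xi\le1$ standard errors from the null exceeds the level by an amount of order $\xi^{2R+1}$, and of order $\xi^{2R+2}$ if both sides must be guarded. The dead zone is therefore a single point. One randomised interval attains the two-sided order, has exact coverage at every factor strength in finite samples, and has length of parametric order.
\end{abstract}

\section{Introduction}

An honest confidence interval covers the truth under every value of a nuisance that the data cannot rule out. \citet{freeman2026} measures the cost of this promise by the \emph{dead zone}, the set of false values whose worst-case exclusion probability is no greater than the level $\alpha$. For convex Gaussian problems he obtains the whole power frontier. It is flat near the null under bounded violations of parallel trends or of an exclusion restriction, and it rises with exponent $5/4$ in regression discontinuity. His leading example, panel regression with possibly weak factors, is not convex. There the shape of the frontier is left undetermined.

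This paper determines it. Consider the $N\times T$ panel $Y=\beta X+\Gamma+\sigma E$, where $\Gamma$ is any matrix of rank at most $R$ and $E$ is Gaussian noise. Let $\xi\le1$ be the distance between the tested value and the truth, in standard errors. Under the usual non-collinearity condition on $X$, Theorem~\ref{thm:law} shows that
\begin{align}\label{eqn:headline}
\text{best worst-case honest power}\ -\ \alpha\ \asymp\ \xi^{2R+1},
\end{align}
with constants free of $N$ and $T$. Each admitted factor costs exactly two orders of local power.

Since the right side of \eqref{eqn:headline} is positive, weak factors do not force a dead zone. More is true. Theorem~\ref{thm:interval} constructs a single interval that covers $\beta$ with probability exactly $1-\alpha$ under every $\Gamma$. It excludes each false value with probability greater than $\alpha$, by a margin that is uniform in $\Gamma$, $N$ and $T$. This holds even though the least favourable factors are too weak to be detected. On the other hand, \eqref{eqn:headline} lies far below the two-point bound, which is exact in convex problems and here would give a gain linear in $\xi$.

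A small case shows where the exponent comes from. Take $N=T=3$, $X=I$ and $R=1$, and ignore sampling error. Let $e_1,e_2,e_3$ be the sums of the principal minors of $\Gamma+\Delta I$ of orders one, two and three. Then
\begin{align*}
e_1e_2-3e_3\ =\ 2\int_0^\Delta(\operatorname{tr}\Gamma+3s)^2\,ds .
\end{align*}
The left side is observable, and the right side has the sign of $\Delta$ whatever the factor is. The factor can shrink it to $\tfrac32\Delta^3$ and no further. With $R$ factors the integrand becomes the square of a polynomial of degree $R$. The proof extends this identity to any regressor and turns it into a bounded test, with no loss in the dimensions or in the size of $\Gamma$. That nothing does better follows from the diagonal Pad\'e approximants of the exponential function, whose error also has order $2R+1$.

\begin{example}[Conservative to weak factors]\label{ex:weak}
The factor simulations of \citet{freeman2026} have independent standard normal errors, a regressor equal to a rank-one term plus independent standard normal noise, $T\approx N^{3/5}$ and $R=2$. The bias-aware interval of \citet{awz2022} has a bias bound of order $1/T$ there, and so has no power against $(NT)^{-1/2}$ alternatives. Corollary~\ref{cor:local} shows that in this design an honest interval can have nontrivial worst-case power against every such alternative. The frontier leaves $\alpha$ as a fifth power.
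\end{example}

\subsection*{Related literature}

\citet{bai2009} and \citet{moon2015} develop inference under strong factors. \citet{awz2022} give bias-aware intervals that are valid under weak factors and general errors. The closest result is that of \citet{zhu2019}. With Gaussian errors, and a regressor that is a low-rank matrix plus Gaussian noise, he shows that the rate $(NT)^{-1/2}$ is attainable at any factor strength and that robust intervals must lose efficiency. The parametric rate is thus not the contribution here. Rate results say nothing about power within a few standard errors of the truth, which is where a dead zone would lie. That weak factors cannot be consistently detected is shown by \citet{omh2013}, and the convex theory is due to \citet{donoho1994} and \citet{ak2018}.

Several tools are borrowed. Priors with matching moments follow \citet{lns1999}. An odd exponent that rises by two with each surplus component also appears in finite mixtures \citep{hk2018}. Minors are the classical test statistics of factor analysis \citep{dmo2008}, and Lemma~\ref{lem:monotone} uses the harmonic decomposition of multilinear polynomials \citep[e.g.][]{filmus2016}. Building similar tests by applying a differential operator to an auxiliary function is the method of \citet{wijsman1958}, developed by \citet{linnik1968}. Its Gaussian form is the covariance identity of \citet{hp1995}. What is added is the monotone moment condition, a normalisation that makes the method uniform in the dimensions and the nuisance, and the priors showing that the resulting exponent is sharp.

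\section{Main result}\label{sect:main}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector, matrix or array, and $\norm{\cdot}_\op$ is the spectral norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$.

\begin{assumption}\label{ass:model}
The analyst observes the $N\times T$ matrix $Y=\beta X+\Gamma+\sigma E$. The regressor $X$ is fixed, $\sigma$ and $R\ge1$ are known, $\rank\Gamma\le R$, and $E$ has independent standard normal entries.
\end{assumption}

Nothing else is assumed about $\Gamma$. A random regressor that is independent of $E$ is conditioned on, and Section~\ref{sect:applications} treats unknown $\sigma$.

\begin{definition}[Honest power frontier]
A test $\phi(Y)\in[0,1]$ of $\beta=b$ is \emph{honest} at level $\alpha\in(0,1)$ if $\E_{b,\Gamma}\phi\le\alpha$ for every $\Gamma$. With suprema over honest tests, the one-sided and two-sided frontiers are
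\begin{align*}
\pi(\Delta)=\sup_\phi\ \inf_{\Gamma}\ \E_{b+\Delta,\Gamma}\,\phi,
\qquad
\pi_\pm(\Delta)=\sup_\phi\ \inf_{\Gamma}\ \min\{\E_{b+\Delta,\Gamma}\,\phi,\ \E_{b-\Delta,\Gamma}\,\phi\}.
\end{align*}
\end{definition}

Neither frontier depends on $b$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$, and put
\begin{align*}
d^2=\sum_{i>2R}s_i^2,\qquad \xi=\frac{|\Delta|\,d}{\sigma},\qquad \bar\xi=\frac{|\Delta|\,\norm{X}}{\sigma}.
\end{align*}
The closest pair of means at gap $\Delta$ is $|\Delta|d$ apart, so the two-point ceiling of \citet[Proposition~3]{freeman2026} is $\Phi(\xi-z_{1-\alpha})$. If $\rank X\le2R$ then $d=0$ and $\pi\equiv\alpha$. Non-collinearity in the sense of \citet{moon2015} makes $d$ and $\norm X$ both of order $\sqrt{NT}$, so that $\xi\asymp\bar\xi$.

In the proofs of this section $\sigma=1$ and $X$ is diagonal with entries $s_i$. This is without loss, since rotating rows and columns changes neither the rank of $\Gamma$ nor the distribution of $E$.

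\subsection{A minimax bound on honest power}

The bound hides a shift in $\beta$ behind random factors. The first lemma chooses their strengths.

\begin{lemma}[Pad\'e priors]\label{lem:pade}
There are probability measures $\nu_+,\nu_-$ on $\mathbb R^R$, depending only on $R$, finitely supported and with an atom at the origin, such that every power series $\chi$ with $\chi(0)=1$ satisfies
\begin{align}\label{eqn:pade}
\int\prod_{j=1}^R\chi(t_jz)\,d\nu_+(t)\ =\ e^{\chi'(0)z}\int\prod_{j=1}^R\chi(t_jz)\,d\nu_-(t)+O(z^{2R+1}).
\end{align}
\end{lemma}
\begin{proof}
The numerator of the diagonal Pad\'e approximant of $e^x$ is
\begin{align*}
P_r(x)=\sum_{k=0}^rp_{rk}x^k,\qquad p_{rk}=\frac{(2r-k)!\,r!}{(2r)!\,k!\,(r-k)!},
\end{align*}
and it satisfies $P_r(0)=1$ and $P_r(x)=e^xP_r(-x)+O(x^{2r+1})$.

Let $\mu$ be uniform on the $2R+1$ points $0,\pm K,\dots,\pm RK$. Let $\omega$ be the signed measure on these points with $\int t^kd\omega=\mathbf 1\{k=1\}$ for $k=0,\dots,2R$. It exists because Vandermonde matrices are invertible, and by scaling its masses are $O(1/K)$. Define $\nu_\pm$ as the average, over permutations of the coordinates, of
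\begin{align*}
\sum_{r=0}^R\binom Rr\sum_{k=0}^rp_{rk}\ (\mu-\delta_0)^{\otimes(R-r)}\otimes(\pm\omega)^{\otimes k}\otimes\delta_0^{\otimes(r-k)}.
\end{align*}
After averaging, the terms with $k=0$ sum to $\mu^{\otimes R}$. The others have total mass zero and change the mass of each grid point by $O(1/K)$. Fix $K$ large enough that all masses are positive.

Write $A(z)=\int\chi(tz)\,d\mu-1$ and $B(z)=\int\chi(tz)\,d\omega$. Then $A=O(z^2)$, because $\mu$ has mean zero, and $B=\chi'(0)z+O(z^{2R+1})$. The difference between the two main terms of \eqref{eqn:pade} is
\begin{align*}
\sum_{r=0}^R\binom RrA^{R-r}\big[P_r(B)-e^{\chi'(0)z}P_r(-B)\big],
\end{align*}
and the $r$th term is $O(z^{2(R-r)})\,O(z^{2r+1})=O(z^{2R+1})$.
\end{proof}

\begin{theorem}[Ceiling on honest power]\label{thm:ceiling}
Under Assumption~\ref{ass:model}, for all $N$, $T$, $X$ and $\Delta$,
\begin{align*}
\pi(\Delta)\le\alpha+C\bar\xi^{\,2R+1},\qquad \pi_\pm(\Delta)\le\alpha+C\bar\xi^{\,2R+2}.
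\end{align*}
Moreover, suppose an honest test has power at least $\alpha$ at $b+\Delta$ under every $\Gamma$. Then its power there under any $\Gamma^*$ of rank $r\le R$ is at most $\alpha+C\bar\xi^{\,2(R-r)+1}$.
\end{theorem}
\begin{proof}
Take $b=0$. With independent random signs $\epsilon_i$, define the matrix of rank at most one
\begin{align}\label{eqn:Z}
Z_{ij}=\Delta\sqrt{s_is_j}\,\epsilon_i\epsilon_j,\qquad\text{so that}\qquad \E Z=\Delta X.
\end{align}
Let $Z_1,\dots,Z_R$ be independent copies, and draw $t^\pm$ from $\nu_\pm$ independently of them. Put
\begin{align*}
M_0=\sum_jt_j^+Z_j,\qquad M_1=\Delta X+\sum_jt_j^-Z_j.
\end{align*}
These are admissible means under $\beta=0$ and $\beta=\Delta$. For any matrix $V$, Lemma~\ref{lem:pade} with $\chi(z)=\E e^{z\ip VZ}$ gives $\E\ip V{M_0}^k=\E\ip V{M_1}^k$ for $k\le2R$. Hence $\E M_0^{\otimes k}=\E M_1^{\otimes k}$ for $k\le2R$.

For an independent copy $Z'$ one has $\ip Z{Z'}=\Delta^2(\sum_is_i\epsilon_i\epsilon_i')^2$. Khintchine's inequality gives $\E\ip Z{Z'}^k\le(2k-1)!!\,\bar\xi^{2k}\le2^kk!\,\bar\xi^{2k}$. Also $\ip Z{\Delta X}=\norm{\Delta X}^2=\bar\xi^2$. The $t_j^\pm$ are bounded, so Minkowski's inequality gives, for $i=0,1$ and a constant $C_1$,
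\begin{align*}
\norm{\E M_i^{\otimes k}}^2=\E\ip{M_i}{M_i'}^k\le k!\,(C_1\bar\xi)^{2k}.
\end{align*}
Let $L_i$ be the density of $M_i+E$ relative to that of $E$. Under the distribution of $E$, the mean of $L_iL_j$ is $\E\exp\ip{M_i}{M_j'}$. Expanding the exponential,
\begin{align*}
\E(L_0-L_1)^2=\sum_{k>2R}\frac{\norm{\E M_0^{\otimes k}-\E M_1^{\otimes k}}^2}{k!}\le4\sum_{k>2R}(C_1\bar\xi)^{2k}.
\end{align*}
So the two mixtures are within total variation $C\bar\xi^{2R+1}$ if $C_1\bar\xi\le1/2$, and trivially otherwise. An honest test therefore has average power at most $\alpha+C\bar\xi^{2R+1}$ under $M_1$.

For $\pi_\pm$, multiply each $M_i$ by an independent random sign. Odd moments then vanish, and the sum starts at $k=2R+2$. For the last claim, use the priors for $R-r$ factors (point masses if $r=R$) and add $\Gamma^*$ to both. Power in excess of $\alpha$ is nonnegative on the support of the alternative prior, and that prior gives $\Gamma^*$ probability at least $c$.
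\end{proof}

The least favourable factors have spectral norm at most $C|\Delta|\sum_is_i\le C\bar\xi\sqrt{\min\{N,T\}}$. For small $\bar\xi$ they lie well below the spectral norm of the noise.

\subsection{A monotone moment condition}

From here on $\rank X>2R$. Put $m=2R+1$ and split the indices $i\le\rank X$ into the groups $G_g=\{i:i\equiv g\bmod m\}$, $g=1,\dots,m$. Since the $s_i$ decrease, $\sum_{i\in G_g}s_i^2\ge\sum_{k\ge1}s_{km}^2\ge d^2/m$. Weights $a_i$ proportional to $s_i$ within each group can therefore be chosen with
\begin{align}\label{eqn:weights}
\sum_{i\in G_g}a_is_i=\frac d{\sqrt m},\qquad\sum_{i\in G_g}a_i^2\le1.
\end{align}

\begin{definition}[Block minors]
Fix $\lambda\ge1$. For disjoint $I,J,K\subseteq\{1,\dots,m\}$ with $|I|=|J|$, let $D_{I,J,K}(y)$ be the array, indexed by $(i_g)_{g\in I\cup J}$ with $i_g\in G_g$, whose entries are
\begin{align*}
\lambda^{-|I|-|K|}\sum_{i_g\in G_g,\ g\in K}\ \Big(\prod_{g\in I\cup J\cup K}a_{i_g}\Big)\det y\big[(i_I,i_K),(i_J,i_K)\big].
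\end{align*}
Here $i_I$ lists $(i_g)_{g\in I}$ in increasing order of $g$, and the two lists select rows and columns of $y$. The \emph{level} of the array is $|I|+|K|$, and $D_{\emptyset,\emptyset,\emptyset}=1$. Stack all the arrays into one vector $D(y)$, an element of a Euclidean space $H$.
\end{definition}

For $u\in H$, write $u_k$ for its part of level $k$, $u_\lo$ for its part of levels at most $R$, and $u_\hi$ for the rest. Define $(\cS u)_{I,J,K}=\sum_{g\in K}u_{I,J,K-g}$. The operator $\cS$ has norm at most $C$ and raises the level by one, so $\cS^{m+1}=0$.

\begin{lemma}\label{lem:minors}
For all matrices $y$ and $M$ the following hold.
\begin{enumerate}
\item[(i)] If $\rank y\le R$ then $D_\hi(y)=0$.
\item[(ii)] $D(y+\Delta X)=e^{t\cS}D(y)$, where $t=\Delta d/(\lambda\sqrt m)$.
\item[(iii)] $\norm{\nabla^jD_k(y)}\le C\lambda^{-j}\norm{D_{k-j}(y)}$ for $j\le k$, and $\nabla^jD_k=0$ for $j>k$.
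\item[(iv)] $D$ is harmonic, and $\E\norm{D_k(M+E)-D_k(M)}^2\le C\lambda^{-2}\sum_{j<k}\norm{D_j(M)}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because level $k$ consists of combinations of $k\times k$ minors. For (ii), the only diagonal entries of $y$ in the determinant are $y_{i_gi_g}$, $g\in K$, and their cofactors carry a positive sign. By \eqref{eqn:weights}, the derivative of $D_{I,J,K}$ in the direction $X$ is $d(\lambda\sqrt m)^{-1}\sum_{g\in K}D_{I,J,K-g}$.

For (iii), $\partial D_{I,J,K}/\partial y_{pq}$ vanishes unless $p\in G_g$ and $q\in G_h$ with $g\in I\cup K$ and $h\in J\cup K$. In that case cofactor expansion shows that, up to signs,
\begin{align*}
\lambda\,\frac{\partial D_{I,J,K}}{\partial y_{pq}}=
\begin{cases}
a_pa_q\,\mathbf 1\{i_g=p,\,i_h=q\}\,D_{I-g,\,J-h,\,K}, & g\in I,\ h\in J,\\
a_p\,\mathbf 1\{i_g=p\}\,D_{I-g+h,\,J,\,K-h}, & g\in I,\ h\in K,\\
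a_q\,\mathbf 1\{i_h=q\}\,D_{I,\,J-h+g,\,K-g}, & g\in K,\ h\in J,\\
D_{I+h,\,J+g,\,K-g-h}, & g,h\in K,\ g\ne h,\\
a_p\,\mathbf 1\{p=q\}\,D_{I,\,J,\,K-g}, & g=h\in K.
\end{cases}
\end{align*}
A group that moves from $K$ into $I$ or $J$ takes the index $i_h=q$ or $i_g=p$. By \eqref{eqn:weights}, each $(g,h)$ block of $\lambda\nabla D_{I,J,K}$ is the image of one block minor, of one level lower, under a fixed linear map of norm at most one. There are at most $m^2$ blocks, and iterating gives (iii).

For (iv), $D$ is affine in each entry of $y$. It is therefore harmonic, and the terms of its Taylor expansion in $E$ are orthogonal. The expectation equals $\sum_{j\ge1}\norm{\nabla^jD_k(M)}^2/j!$, and (iii) applies.
\end{proof}

The next lemma is the general form of the identity in the introduction.

\begin{lemma}[Monotone forms]\label{lem:monotone}
There are quadratic forms $Q\ge0$, $F_1$ and $F_2$ on $H$ with the following properties.
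\begin{enumerate}
\item[(i)] $|F_1(u)|\le C\norm{u_\hi}\norm{u_\lo}$ and $|F_2(u)|\le C\norm{u_\hi}\norm u$.
\item[(ii)] $\frac d{dt}F_2(e^{t\cS}u)=F_1(e^{t\cS}u)$ and $\frac d{dt}F_1(e^{t\cS}u)=Q(e^{t\cS}u)$.
\item[(iii)] For $t\neq0$, both $t^{-1}\int_0^tQ(e^{s\cS}u)\,ds$ and $t^{-2}\int_0^t(t-s)Q(e^{s\cS}u)\,ds$ are at least
\[c\sum_{j=0}^Rt^{2(R-j)}\norm{u_j}^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $I$ and $J$, and introduce a variable $x_g$ for each group outside $I\cup J$. For a multilinear polynomial $P$ in these variables, let $P[u]$ be obtained by replacing each monomial $x_K=\prod_{g\in K}x_g$ with $u_{I,J,K}$. Along the path $e^{t\cS}u$, differentiating $P[\cdot]$ in $t$ amounts to applying $\sum_g\partial/\partial x_g$ to $P$.

A \emph{chain} consists of $I$, $J$ and $q\ge0$ disjoint pairs $(g,h)$ of the remaining groups. It leaves $2\rho+1$ groups unused, where $\rho=R-|I|-q\ge0$. Let $e_k$ be the elementary symmetric polynomials in the unused variables, and set
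\begin{align*}
v_k=\frac{(2\rho+1-k)!}{(2\rho+1)!}\ \Big(e_k\prod_{(g,h)}(x_g-x_h)\Big)[u],\qquad k=0,\dots,2\rho+1.
\end{align*}
The operator $\sum_g\partial/\partial x_g$ annihilates $x_g-x_h$ and sends $e_k$ to $(2\rho+2-k)e_{k-1}$. Hence $\dot v_k=v_{k-1}$ along the path, with $v_{-1}=0$. The level of $v_k$ is $R-\rho+k$. Summing over all chains, whose number depends only on $R$, define
\begin{align*}
Q&=\sum\norm{v_\rho}^2,\qquad\qquad
F_1=\sum\ \sum_{j=0}^\rho(-1)^j\ip{v_{\rho+1+j}}{v_{\rho-j}},\\
F_2&=\sum\Big[\frac{\rho+1}2\norm{v_{\rho+1}}^2+\sum_{j=1}^\rho(-1)^j(\rho+1-j)\ip{v_{\rho+1+j}}{v_{\rho+1-j}}\Big].
\end{align*}
Part (i) follows by reading off levels. The derivative of $F_1$ telescopes to $Q$. In the derivative of $F_2$, the coefficient of $\ip{v_{\rho+1+j}}{v_{\rho-j}}$ is $(-1)^j[(\rho+1-j)-(\rho-j)]=(-1)^j$. This proves (ii).

For (iii), the value of $v_\rho$ at $e^{s\cS}u$ is $\sum_{i\le\rho}s^iv_{\rho-i}/i!$, where $v_{\rho-i}$ is evaluated at $u$ and has level $R-i$. The Gram matrices of $1,s,\dots,s^\rho$ on $[0,1]$ under the weights $1$ and $1-s$ are positive definite. After rescaling $s$, both expressions are thus at least $c\sum\sum_{i\le\rho}t^{2i}\norm{v_{\rho-i}}^2$.

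It remains to show that each $u_{I,J,K}$ is a linear combination of chain members of the same level, with coefficients depending only on $R$. The monomial $x_K$ differs from a multiple of the elementary symmetric polynomial of degree $|K|$, in all the variables, by an average of terms $x_K-x_{K'}$ with $|K'|=|K|$. Exchanging one element at a time writes each such term as a sum of terms $(x_g-x_h)x_L$, with $x_L$ a monomial in the other variables. Induction on the number of variables finishes the proof.
\end{proof}

Take $u=D(\Gamma)$, so that $F_1(u)=F_2(u)=0$. Then $F_1(D(\Gamma+\Delta X))$ is strictly increasing in $\Delta$ and vanishes at $\Delta=0$, whatever the factors are. In terms of the $t$ of Lemma~\ref{lem:minors}(ii), for $M=\Gamma+\Delta X$ and $0<|t|\le1$,
\begin{align}\label{eqn:signal}
\operatorname{sign}(t)\,F_1(D(M))\ge c|t|^{2R+1}\norm{D(M)}^2,\qquad F_2(D(M))\ge c\,t^{2R+2}\norm{D(M)}^2,
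\end{align}
because $\norm{D(M)}\le C\norm{D(\Gamma)}$. Both left sides are nonnegative for every $t$.

Distant values of $t$ are controlled by the ratio $\theta(u)=\norm{u_\hi}^2/\norm{u_\lo}^2$.

\begin{lemma}\label{lem:ratio}
Let $u_\lo\ne0$ and $u'=e^{t\cS}u$. Then
\begin{enumerate}
\item[(i)] $t^2\le C\max\{\theta(u),\theta(u')\}$ if $|t|\ge1$;
\item[(ii)] $1+\theta(u')\le C(1+|t|)^{2m+2R}(1+\theta(u))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The low part of $e^{t\cS}u$ depends only on $u_\lo$. Hence $\norm{u_\lo}$ and $\norm{u'_\lo}$ are within a factor $C(1+|t|)^R$ of each other. Also $\norm{u'}\le C(1+|t|)^m\norm u$, which gives (ii).

At $t=1$, Lemma~\ref{lem:monotone} gives $c\norm{u_\lo}^2\le F_1(u')-F_1(u)\le C\norm{u_\lo}(\norm{u_\hi}+\norm{u'_\hi})$. Therefore
\begin{align*}
\norm{u_\lo}+\norm{u'_\lo}\le C(\norm{u_\hi}+\norm{u'_\hi}).
\end{align*}
For $t\ge1$, apply this to the vector with parts $t^{-k}u_k$, which $e^{\cS}$ maps to the vector with parts $t^{-k}u_k'$. The result is $t^{-R}(\norm{u_\lo}+\norm{u'_\lo})\le Ct^{-R-1}(\norm{u_\hi}+\norm{u'_\hi})$, which implies (i). For $t\le-1$, exchange $u$ and $u'$.
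\end{proof}

\subsection{An honest interval with no dead zone}

A polynomial is not a test, and truncating it would change its mean by an amount that depends on $\Gamma$. The next lemma makes it bounded while only multiplying its mean by a positive number. A quadratic form $F$ on $H$ is identified with the polynomial $F(D(y))$. For $\Theta\ge1$ put
\begin{align*}
W_\Theta(y)=\norm{D_\hi(y)}^2+\Theta\norm{D_\lo(y)}^2\ \ge\ 1.
\end{align*}

\begin{lemma}[Exact normalisation]\label{lem:normalise}
Let $F$ be a quadratic form with $|F(u)|\le C\norm u^2$. There is a function $\Psi_{F,\Theta}(y)$ with the following properties, in which the constants do not depend on $\Theta$ or $\lambda$.
\begin{enumerate}
\item[(i)] For every $M$, $\E\,\Psi_{F,\Theta}(M+E)=F(M)\,w_\Theta(M)$, where $w_\Theta(M)\ge c/W_\Theta(M)$.
\item[(ii)] $|\Psi_{F,\Theta}-F/W_\Theta|\le C\lambda^{-2}$ everywhere. In particular $|\Psi_{F,\Theta}|\le C$.
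\item[(iii)] $\Psi_{F,\Theta}W_\Theta^{2m+1}$ is a polynomial of degree at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operators $y_{pq}-\partial/\partial y_{pq}$ commute, so one may define $\Psi_{F,\Theta}=F(y-\nabla)W_\Theta^{-1}$. Gaussian integration by parts gives $\E[(y_{pq}-\partial_{pq})\psi]=M_{pq}\E\psi$ at $y=M+E$, for smooth $\psi$ whose derivatives grow at most polynomially. Iterating yields the identity in (i) with $w_\Theta(M)=\E\,W_\Theta(M+E)^{-1}$. Lemma~\ref{lem:minors}(iv) gives $\E W_\Theta(M+E)\le CW_\Theta(M)$, and Jensen's inequality completes (i).

Let $\mathcal L$ be the Laplacian and $f=e^{-\mathcal L/2}F$, a finite sum. Comparing coefficients of $z$ in the formal identity $e^{\ip z{y-\nabla}}=e^{\ip zy-\norm z^2/2}e^{-\ip z\nabla}$ gives
\begin{align}\label{eqn:wick}
\Psi_{F,\Theta}=\sum_{k=0}^{2m}\frac{(-1)^k}{k!}\ip{\nabla^kf}{\nabla^kW_\Theta^{-1}},
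\end{align}
which proves (iii).

Write $F=B(D,D)$ with $B$ symmetric and bilinear. Since $D$ is harmonic, $\mathcal L^lF$ is $2^l$ times the sum of $B(\partial D,\partial D)$ over all ordered partial derivatives $\partial$ of order $l$. Leibniz's rule, the Cauchy--Schwarz inequality and Lemma~\ref{lem:minors}(iii) then give $\norm{\nabla^k\mathcal L^lF}\le C\lambda^{-k-2l}\norm D^2$. Thus
\begin{align*}
|f-F|\le C\lambda^{-2}\norm D^2,\qquad\norm{\nabla^kf}\le C\lambda^{-k}\norm D^2.
\end{align*}
Derivatives of $D_\lo$ are bounded in terms of $D_\lo$ alone, so the same argument gives $\norm{\nabla^kW_\Theta}\le C\lambda^{-k}W_\Theta$. By the chain rule, $\norm{\nabla^kW_\Theta^{-1}}\le C\lambda^{-k}W_\Theta^{-1}$. Substituting into \eqref{eqn:wick} and using $\norm D^2\le W_\Theta$ proves (ii).
\end{proof}

\begin{theorem}[Exact coverage without a dead zone]\label{thm:interval}
Make Assumption~\ref{ass:model}, let $\rank X>2R$ and fix $\alpha,\eta\in(0,1)$. There is a randomised, possibly empty interval $\mathcal B$ such that, under every $(\beta,\Gamma)$,
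\begin{enumerate}
\item[(i)] $\Pr\{\beta\in\mathcal B\}=1-\alpha$;
\item[(ii)] $\Pr\{\beta-\Delta\notin\mathcal B\}\ge\alpha+c\min\{1,\xi\}^{2R+2}$ for every $\Delta$;
\item[(iii)] $\Pr\{\mathcal B\subseteq[\beta-C\sigma/d,\ \beta+C\sigma/d]\}\ge1-\eta$.
\end{enumerate}
The constants depend only on $R$, $\alpha$ and $\eta$.
\end{theorem}
\begin{proof}
The construction uses an integer $L$, a number $\gamma\in(0,1-\alpha)$ and the scale $\lambda$. They are chosen below, in that order, as functions of $(R,\alpha,\eta)$. Let $F_0(u)=\norm{u_\hi}^2$ and $\Theta_i=2^{2^i}$, and define
\begin{align}\label{eqn:phi}
\phi=\alpha+\frac{1-\alpha-\gamma}L\sum_{i=1}^L\Psi_{F_0,\Theta_i}+\lambda^{-2}\Psi_{F_2,1},
\qquad\kappa(b)=1-\phi(Y-bX).
\end{align}
The aim is an interval with $\Pr\{b\in\mathcal B\mid Y\}=\kappa(b)$ for every $b$.

\emph{Step 1: a criterion.} For a bounded rational function $k$ on $\mathbb R$, put
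\begin{align*}
V(k)=\tfrac12\Big(|k(-\infty)|+|k(\infty)|+\int|k'|\Big).
\end{align*}
This is a norm. If $k\ge0$ then $V(k)=\int_0^\infty n_k(w)\,dw$, where $n_k(w)$ counts the components of $\{k>w\}$. Suppose that $0\le\kappa\le1$ and $V(\kappa)\le1$. Draw a pair $(w,j)$, $1\le j\le n_\kappa(w)$, from Lebesgue measure times counting measure, and let $\mathcal B$ be the $j$th component of $\{\kappa>w\}$. With the remaining probability $1-V(\kappa)$, let $\mathcal B$ be empty. Then $\Pr\{b\in\mathcal B\mid Y\}=\int_0^1\mathbf 1\{\kappa(b)>w\}\,dw=\kappa(b)$.

\emph{Step 2: the criterion holds for every $Y$.} Write $\theta_b=\theta(D(Y-bX))$ and $g(\theta)=L^{-1}\sum_i\Theta_i/(\theta+\Theta_i)$. By Lemma~\ref{lem:normalise}(ii),
\begin{align}\label{eqn:kappa}
\kappa(b)=\gamma+(1-\alpha-\gamma)\,g(\theta_b)+r(b),\qquad|r(b)|\le C\lambda^{-2}.
\end{align}
By Lemma~\ref{lem:normalise}(iii), $r$ is an average of rational functions of degree at most $C$, each bounded by $C\lambda^{-2}$. Hence $V(r)\le C\lambda^{-2}$.

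The main term is nearly unimodal. Take $b_1<b<b_2$ and $\theta^*=\max\{\theta_{b_1},\theta_{b_2}\}$. By Lemma~\ref{lem:ratio}(i), the points $b_1$ and $b_2$ are at most $C(1+\theta^*)^{1/2}$ apart on the scale $t$. Lemma~\ref{lem:ratio}(ii) then gives $\theta_b\le C(1+\theta^*)^{3R+2}$. Because the $\Theta_i$ grow doubly exponentially, at most $C$ of them lie between $\theta^*$ and this bound. Moreover $Lg(\theta)$ differs from $\#\{i:\Theta_i>\theta\}$ by at most $\sum_i\min\{\theta/\Theta_i,\Theta_i/\theta\}\le4$. Therefore
\begin{align*}
g(\theta_b)\ge\min\{g(\theta_{b_1}),g(\theta_{b_2})\}-C/L.
\end{align*}
It follows that $\{b:g(\theta_b)>w\}$ can have more than one component only if some local minimum of $g(\theta_b)$ has its value in $[w-C/L,w]$. The function $g$ is strictly decreasing and $\theta_b$ is rational of degree at most $2m$ in $b$. So there are at most $C$ local minimum values, and at most $C$ components at any $w$. Hence $b\mapsto g(\theta_b)$ has $V$-norm at most $1+C/L$, and
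\begin{align*}
V(\kappa)\le1-\alpha+C/L+C\lambda^{-2}.
\end{align*}
Fix $L$ with $C/L\le\alpha/2$. The criterion then holds whenever $C\lambda^{-2}\le\min\{\gamma,\alpha/2\}$.

\emph{Step 3: length.} The degree of $\kappa$ is bounded in terms of $R$ and $L$, so $n_\kappa\le n_0$ for some $n_0=n_0(R,L)$. Fix $\gamma$ with $3\gamma n_0\le\eta/2$. The probability of drawing $w<3\gamma$ is then at most $\eta/2$.

By Lemma~\ref{lem:minors}(iv), the event $\norm{D(\Gamma+E)-D(\Gamma)}\le\norm{D(\Gamma)}/2$ fails with probability at most $C\lambda^{-2}$. Fix $\lambda$ large enough for Step~2 and for this probability to be at most $\eta/2$. On the event, $\theta_\beta\le1$ because $D_\hi(\Gamma)=0$. Lemma~\ref{lem:ratio}(i) then gives $\theta_b\ge ct^2$ whenever $t=(\beta-b)d/(\lambda\sqrt m)$ satisfies $|t|\ge C$. By \eqref{eqn:kappa}, $\kappa(b)\le3\gamma$ once $|t|$ exceeds a constant depending only on $(R,L,\gamma)$. This proves (iii).

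\emph{Step 4: coverage and power.} Put $M=\Gamma+\Delta X$. By Lemma~\ref{lem:normalise}(i),
\begin{align*}
\Pr\{\beta-\Delta\notin\mathcal B\}=\alpha+\frac{1-\alpha-\gamma}L\,F_0(M)\sum_{i=1}^Lw_{\Theta_i}(M)+\lambda^{-2}F_2(M)\,w_1(M).
\end{align*}
Both added terms are nonnegative, and both vanish at $\Delta=0$, which proves (i). Recall that $|t|=\xi/(\lambda\sqrt m)$. If $|t|\le1$, the last term is at least $c\lambda^{-2}t^{2R+2}$ by \eqref{eqn:signal}. If $|t|\ge1$, Lemma~\ref{lem:ratio}(i) gives $\theta(D(M))\ge c$, so that $F_0(M)w_{\Theta_1}(M)\ge c$. This proves (ii).
\end{proof}

\begin{remark}[Bounded intervals]
The exceptional event in (iii) can be removed. From $Y$ and an independent Brownian bridge one can generate independent panels $Y_1,Y_2,\dots$ with the same mean as $Y$ and error variances $2^k\sigma^2$. Apply Theorem~\ref{thm:interval} to $Y_k$ with coverage $(1-\alpha)^{2^{-k}}$ and $\eta=1/2$, and intersect the intervals. Inclusion probabilities multiply, so (i) and (ii) are retained. The intersection is almost surely bounded, and its length is $O_p(\sigma/d)$ uniformly over the model.
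\end{remark}

\begin{theorem}[Power law]\label{thm:law}
Under Assumption~\ref{ass:model}, for all $N$, $T$, $X$ and $\Delta$,
\begin{align*}
c\min\{1,\xi\}^{2R+1}\ &\le\ \pi(\Delta)-\alpha\ \le\ C\min\{1,\bar\xi\}^{2R+1},\\
c\min\{1,\xi\}^{2R+2}\ &\le\ \pi_\pm(\Delta)-\alpha\ \le\ C\min\{1,\bar\xi\}^{2R+2},
\end{align*}
with constants depending only on $R$ and $\alpha$. In particular the dead zone $\{\Delta:\pi(\Delta)=\alpha\}$ is $\{0\}$ if $\rank X>2R$, and is the whole line otherwise.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:ceiling}. The lower bounds are trivial if $d=0$, so let $d>0$. Theorem~\ref{thm:interval} gives the bound for $\pi_\pm$, and also the bound for $\pi$ when $\xi\ge1$. For $\xi\le1$, take $\lambda=1$ and the test
\begin{align*}
\phi_1=\alpha+\varepsilon\operatorname{sign}(\Delta)\,\Psi_{F_1,1}(Y-bX).
\end{align*}
By Lemma~\ref{lem:normalise}(ii) it takes values in $[0,1]$ for a small $\varepsilon=\varepsilon(R,\alpha)$. By Lemma~\ref{lem:normalise}(i) and \eqref{eqn:signal}, under every $\Gamma$ it has size exactly $\alpha$ and power at least $\alpha+c\xi^{2R+1}$.
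\end{proof}

On the other side of $b$ the test $\phi_1$ rejects with probability at most $\alpha$. It is therefore the dual test of an honest interval, namely an open half-line on rejection and $\mathbb R$ otherwise. The bounds of Theorem~\ref{thm:law} thus hold equally for the frontier over honest intervals.

\begin{remark}[The cost of a surplus factor]\label{rem:surplus}
Let $\Gamma^*$ have rank $r$ and $D_r(\Gamma^*)\ne0$. The latter holds for almost all loadings and factors, since $D_r$ is a nonzero polynomial in them. By Lemma~\ref{lem:monotone}(iii), the power of $\phi_1$ under $\Gamma^*$ exceeds $\alpha$ by at least a multiple of $|\Delta|^{2(R-r)+1}$ as $\Delta\to0$. By the last part of Theorem~\ref{thm:ceiling}, no honest test improves on this order unless its power falls below $\alpha$ under some other $\Gamma$.
\end{remark}

\section{Applications}\label{sect:applications}

\subsection{Large panels with unknown variance}

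Let $\hat\sigma^2=(NT)^{-1}\min\norm{Y-bX-G}^2$, the minimum being over $b$ and over $G$ of rank at most $R$. Let $\hat{\mathcal B}$ be the interval of Theorem~\ref{thm:interval} computed with $\hat\sigma$ in place of $\sigma$. It is well defined because Steps~1 and~2 of that proof hold for all data.

\begin{corollary}[Local asymptotic power]\label{cor:local}
Let $\min\{N,T\}\to\infty$ at any relative rate, with $d^2$ and $\norm X^2$ both of exact order $NT$. Then the coverage of $\hat{\mathcal B}$ tends to $1-\alpha$ uniformly in $(\beta,\Gamma,\sigma)$, and for each $x$,
\begin{align*}
\liminf\ \inf_{\beta,\Gamma,\sigma}\ \Pr\big\{\beta+x\sigma/\sqrt{NT}\notin\hat{\mathcal B}\big\}\ \ge\ \alpha+c\min\{1,|x|\}^{2R+2}.
\end{align*}
For $|x|\le1$, the best limiting worst-case power of an asymptotically honest test at the gap $x\sigma/\sqrt{NT}$ lies between $\alpha+c|x|^{2R+1}$ and $\alpha+C|x|^{2R+1}$. The constants do not depend on $x$.
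\end{corollary}
\begin{proof}
For $s\in[1,2]$, both $W_\Theta(sy)$ and its derivative in $s$ are at most $CW_\Theta(y)$. By Lemma~\ref{lem:normalise}, $\Psi_{F,\Theta}(sy)W_\Theta(sy)^{2m+1}$ is a polynomial in $s$ of bounded degree that is bounded by $CW_\Theta(y)^{2m+1}$ on $[1,2]$. Its derivative obeys a bound of the same form. Hence $|\partial_s\Psi_{F,\Theta}(sy)|\le C$ at $s=1$, for every $y$. Replacing $\sigma$ by $\hat\sigma$ therefore changes $\phi$ and $\phi_1$ by at most $\min\{1,C|\log(\hat\sigma/\sigma)|\}$.

Next, $NT\hat\sigma^2/\sigma^2$ is the minimum of $\norm{E-A}^2$ over a set of matrices that contains $0$ and whose members have the form $A=vX+G$ with $\rank G\le2R$. Since $\norm A\ge|v|d$, both $\norm{vX}$ and $\norm G$ are $O(\norm A)$. So $\ip EA\le\zeta\norm A$, where
\begin{align*}
\zeta=O\big(|\ip EX|/\norm X+\norm E_\op\big)=O_p(\sqrt{N+T}).
\end{align*}
Thus $\norm E^2-\zeta^2\le NT\hat\sigma^2/\sigma^2\le\norm E^2$, and $\hat\sigma/\sigma\to1$ in probability, uniformly. Theorems~\ref{thm:interval} and~\ref{thm:law} give the coverage and the lower bounds. The upper bound is Theorem~\ref{thm:ceiling} at level $\alpha+o(1)$.
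\end{proof}

In Example~\ref{ex:weak} the regressor is a rank-one matrix plus a standard Gaussian matrix $E'$. Hence $d^2\ge\norm{E'}^2-(2R+1)\norm{E'}_\op^2=NT(1+o_p(1))$, and $\norm X^2$ has the same order. Conditionally on the regressor, the dead zone of $\hat{\mathcal B}$ in the sense of \citet[Definition~4]{freeman2026} is $\{0\}$. That of the bias-aware interval is the whole line.

\subsection{Unrestricted dependence in the errors}

The bias-aware interval is built for a much larger class of errors, restricted mainly through their mean and their spectral norm. A class of that kind does have a flat dead zone.

\begin{proposition}[Exact confounding under dependence]\label{prop:dependent}
For every $\Delta$ there are a random $\Gamma$ of rank at most one, independent of $E$, and a mean-zero matrix $\tilde E$ such that
\begin{align*}
bX+\Gamma+\sigma E=(b+\Delta)X+\sigma\tilde E,
\qquad
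\norm{\tilde E}_\op\le\norm E_\op+2\bar\xi\sqrt{\min\{N,T\}}.
\end{align*}
\end{proposition}
\begin{proof}
Take $\Gamma=Z$ from \eqref{eqn:Z} and $\tilde E=E+(Z-\Delta X)/\sigma$. Both $Z$ and $\Delta X$ have spectral norm at most $|\Delta|\sum_is_i\le\sigma\bar\xi\sqrt{\min\{N,T\}}$.
\end{proof}

If $\norm X^2=O(NT)$ and $|\Delta|=O(1/\min\{N,T\})$, then $\norm{\tilde E}_\op=O_p(\sqrt{\max\{N,T\}})$. Gaps of the order of the bias-aware bound are then exactly confounded in any class that asks only for mean-zero errors with such a spectral norm. The flat dead zone needs both weak factors and freedom in the dependence of the errors. By Theorem~\ref{thm:law}, weak factors alone do not produce it.

\section{Conclusion and recommendations}

In the Gaussian interactive fixed effects model, honesty against $R$ factors of unknown strength leaves power above the level at every false value. The excess has order $\xi^{2R+1}$ on one side and $\xi^{2R+2}$ on both, uniformly in the dimensions of the panel. Two recommendations follow.

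First, a reported dead zone in a factor model should name the class of errors it refers to. Under independent Gaussian errors it describes the chosen procedure, and under the dependence of Proposition~\ref{prop:dependent} it describes the problem. Second, the declared number of factors should be reported as a choice that affects power. By Remark~\ref{rem:surplus}, each factor that is declared and absent costs two orders of local power, unless power below the level is accepted elsewhere.

The interval of Theorem~\ref{thm:interval} settles what is possible and is not proposed for routine use. It is randomised, it can be empty, and its constants are large and have not been optimised. The leading constant of the frontier remains open, as do the exponents with additional controls and with independent errors of unknown distribution.

\end{document}
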